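# The Order of the Data in Approximate Bayesian Sequential Learning: Sharp Rates and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian inverse problem, the final posterior does not depend on the order of the $n$ observations, but the output of an approximate sequential method does. We determine how accurate each update must be, as a function of this order, to guarantee a small final error. For log-likelihoods in a Hölder ball of smoothness $s$ on $[0,1]^r$, the worst-case tolerable error per step is $e^{-\Theta(n)}$ in the worst order and $e^{-\Theta(\sqrt n)}$ in a random order. For the best order there is a threshold at $s=r/2$. Above it, every data set has an order in which polynomially small errors suffice for all approximate methods at once. In total variation the tolerance is then $n^{-1-r/\min(s,1)+o(1)}$. Below it, the tolerance is $\exp(-\Theta(n^{1/2-s/r}))$. The same rates and threshold hold under the total variation, Hellinger, and Wasserstein distances. Finally, a rule that buffers a fixed fraction of the data does no better, in the worst case, than a random order.

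## 1 Introduction

Bayesian sequential learning (BSL) turns a prior $P_0$ into posteriors $P_1,\dots,P_n$, one observation at a time. A practical method carries an approximation $Q_{j-1}$ and replaces its exact update $Q_j^*$ by a tractable distribution $Q_j$. Following Wang and Gorodetsky (2025), we call $d(Q_j,Q_j^*)$ the *incremental approximation error* and $d(P_j,Q_j)$ the *learning error*.

Wang and Gorodetsky bound the learning error by a weighted sum of incremental errors, for any method and any given data. Their weights are products of one-step Lipschitz constants and can grow exponentially in $n$. They discuss two choices that may reduce the error: the initial prior and the intermediate approximations.

In inverse problems there is a third choice. Their weights change when the observations are permuted, while $P_n$ does not. This suggests three questions.

**QUESTION 1 (best order):** Can every data set be ordered so that all approximate methods amplify their errors at most polynomially?

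**QUESTION 2 (random order):** Is it enough to shuffle the data?

**QUESTION 3 (look-ahead):** Can a good order be chosen while the data arrive?

### 1.1 Contributions

1. (**An error bound sensitive to the order**) Theorem 1 bounds the learning error in terms of a single batch update and the distance of the partial log-likelihoods from a straight line.

2. (**Sharp rates and a threshold**) Theorems 2 and 3 give matching upper and lower bounds. The answer to Question 2 is no. The answer to Question 1 is yes when $s>r/2$ and no when $s<r/2$. At $s=r/2$ we prove only a quasi-polynomial upper bound.

3. (**Look-ahead is necessary**) Theorem 4 answers Question 3 negatively.

### 1.2 Related work

**Stability and error accumulation.** One-step stability with respect to the prior is studied by Sprungk (2020), Cvetković and Lie (2025), and Wang and Gorodetsky (2025). Del Moral and Gerber (2026) control global errors by local ones for a given sequence of potentials. The telescoping identity behind Theorem 1 is standard in Feynman–Kac theory (Del Moral, 2004).

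**Ordering the data.** Order effects have been observed in ensemble Kalman filters (Travelletti et al., 2023). In sequential Monte Carlo, adding observations gradually (Chopin, 2002) can be less stable than tempering the likelihood (Marion et al., 2018). The closest idea we know is that of Lu et al. (2022), who use vector balancing to order examples for stochastic gradient descent. Our random-order example adapts Berk's (1966) oscillating posterior. We know of no earlier rates for the error tolerance of BSL under an optimized order.

**Vector balancing.** The Steinitz lemma orders zero-sum vectors in the unit ball of an $m$-dimensional normed space so that all partial sums have norm at most $m$ (Grinberg and Sevast'yanov, 1980). A recent preprint obtains $O(\sqrt m)$ in the Euclidean norm (OpenAI, 2026). Log-likelihoods form an infinite-dimensional class, so we use instead theorems of Banaszczyk (2012) and Lovett and Meka (2015), and an argument of Chobanyan (1994). Balancing of function classes also underlies coreset constructions (Karnin and Liberty, 2019). We claim no new balancing technique.

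### 1.3 Organization of the paper

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses their scope, Sections 5 and 6 give examples, and Section 7 concludes. The main proofs are in the appendices.

## 2 Background

### 2.1 Notation

We write $\mu(f)=\int f\,d\mu$ and $\|f\|=\sup|f|$. The symbol $d$ stands for the total variation distance $d_{TV}$, the Hellinger distance $d_H$, or the $1$-Wasserstein distance $W_1$. The first two take values in $[0,1]$. We use the standard inequalities
$$d_H^2\le d_{TV}\le\sqrt2\,d_H,\qquad |\mu(f)-\nu(f)|\le(\sup f-\inf f)\,d_{TV}(\mu,\nu),\tag{1}$$
and $W_1\le d_{TV}$ on a space of diameter one.

### 2.2 Problem statement

Let $P_0$ be a prior on a Polish space $\mathcal X$. A *data set* is a list of bounded measurable log-likelihoods $\ell_1,\dots,\ell_n$. An *order* is a permutation $\sigma$. It determines
$$S_j=\sum_{i\le j}\ell_{\sigma(i)},\qquad Z_j=P_0(e^{S_j}),\qquad P_j=\frac{e^{S_j}}{Z_j}P_0,\qquad G_{j,k}=\frac{Z_j}{Z_k}e^{S_k-S_j}.$$
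Thus $P_k=G_{j,k}P_j$. Neither $S_n$ nor $P_n$ depends on $\sigma$.

A *run* is any sequence of probability measures $Q_0=P_0,Q_1,\dots,Q_n$. Its exact updates are $Q_j^*\propto e^{\ell_{\sigma(j)}}Q_{j-1}$. It is an *$\varepsilon$-run* if $d(Q_j,Q_j^*)\le\varepsilon$ for all $j$.

### 2.3 Definitions

**Definition 1 (Required precision).** The *tolerance* $\varepsilon_d(\sigma)$ is the supremum of all $\varepsilon\in[0,1]$ for which every $\varepsilon$-run satisfies $d(P_n,Q_n)\le1/100$. The *required precision* is $b_d(\sigma)=\log(1/\varepsilon_d(\sigma))$.

Up to a constant factor, $b_d(\sigma)$ is the number of correct digits needed in each update.

**Definition 2 (Imbalance).** The *imbalance* of an order is
$$\Delta(\sigma)=\max_{0\le j\le n}\Big\|S_j-\frac jnS_n\Big\|.$$

## 3 Main results

### 3.1 Assumptions

Fix $r\in\mathbb N$ and $s,B>0$. Write $s=q+\gamma$ with $q$ an integer and $\gamma\in(0,1]$. Let $\mathcal H$ be the set of functions on $[0,1]^r$ whose derivatives of order $0,\dots,q$ are bounded by $B$, and whose derivatives of order $q$ are $\gamma$-Hölder with constant $B$.

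**Assumption H (Hölder log-likelihoods).** The space is $\mathcal X=[0,1]^r$ with the maximum norm $|\cdot|$, the prior is uniform, and every $\ell_i$ lies in $\mathcal H$.

Put $\beta=\min(s,1)$ and $M=rB$. Every $\ell\in\mathcal H$ satisfies $|\ell(x)-\ell(x')|\le M|x-x'|^\beta$. Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $r,s,B$. Statements under Assumption H are for sufficiently large $n$.

### 3.2 Learning error bound

The first theorem does not need Assumption H.

**Theorem 1.** Let $A_{j,k}=\max_{j\le i\le k}\|G_{j,i}\|$ and $R=\|G_{0,n}\|$. For every order, every run, and all $j\le k\le n$,
$$d_{TV}(P_k,Q_k)\le2\sum_{i=1}^kA_{i,k}\,d_{TV}(Q_i,Q_i^*),\qquad A_{j,k}\le e^{4\Delta(\sigma)}R.\tag{2}$$
Under Assumption H, $R\le e^Mn^{r/\beta}$, and for each of the three distances
$$b_d(\sigma)\le C\big(\Delta(\sigma)+\log n\big).\tag{3}$$

*Proof.* See Appendix A.

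**Remark.** The total variation weight of Wang and Gorodetsky is $\prod_{i=j+1}^k\|G_{i-1,i}\|$, which is at least $A_{j,k}$. The number $R$ is their Lipschitz constant for assimilating all the data in one step. So in an order of bounded imbalance, each step is about as well conditioned as one batch update.

### 3.3 Required precision in the worst, random, and best orders

Taking suprema over all data sets that satisfy Assumption H, define
$$b_n^{\rm worst}=\sup_\ell\max_\sigma b_d(\sigma),\qquad b_n^{\rm rand}=\sup_\ell\mathbb E\,b_d(\sigma),\qquad b_n^{\rm best}=\sup_\ell\min_\sigma b_d(\sigma).$$
The expectation is over a uniformly random order.

**Theorem 2 (Worst and random orders).** For every $s>0$ and each of the three distances,
$$b_n^{\rm worst}\asymp n,\qquad b_n^{\rm rand}\asymp\sqrt n.$$

**Theorem 3 (Best order).** For each of the three distances,
$$b_n^{\rm best}\asymp\begin{cases}n^{1/2-s/r},&s<r/2,\\ \log n,&s>r/2.\end{cases}$$
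For $s>r/2$ and $d=d_{TV}$, more precisely,
$$b_n^{\rm best}=\Big(1+\frac r\beta\Big)\log n+O\big(\sqrt{\log n}\big).$$
For $s=r/2$, we have $c\log n\le b_n^{\rm best}\le C(\log n)^{3/2}$.

*Proof of Theorems 2 and 3.* See Appendix B for the upper bounds and Appendix C for the lower bounds.

**Remark.** The good order depends only on the log-likelihoods. It serves all methods and all three distances simultaneously. Conversely, the lower bounds $n$, $\sqrt n$, and $n^{1/2-s/r}$ need no adversarial errors. They are attained by one simple method, which discards the region where the current density falls below a threshold.

### 3.4 Orders chosen while the data arrive

An ordering rule has *buffer $W$* if, for each $j\le n-W$, the indices $\sigma(1),\dots,\sigma(j)$ are at most $j+W$ and are determined by $\ell_1,\dots,\ell_{j+W}$ and independent randomness.

**Theorem 4.** Fix $\theta\in(0,1)$. There is $c_\theta>0$ such that, for all large $n$, some distribution on $\mathcal H$ has the following property. For independent draws $\ell_1,\dots,\ell_n$ and each of the three distances, every rule with buffer $\lfloor\theta n\rfloor$ satisfies
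$$\mathbb P\big(b_d(\sigma)\ge c_\theta\sqrt n\big)\ge c_\theta.$$

*Proof.* See Appendix D.

For independent draws, the arrival order already has $\mathbb E\,b_d\le C\sqrt n$, by exchangeability and Theorem 2. In the worst case, buffering even 99% of the data therefore changes only the constant.

## 4 Discussion

### 4.1 Data drawn from the model

Our results concern arbitrary data, including data from a misspecified model. Any list of bounded functions can occur, up to additive constants: give outcome $i$ probability $ce^{\ell_i(x)}$ and give one further outcome the remaining probability.

Data drawn from the model itself behave better on average. Suppose they follow the prior predictive law, are assimilated as they arrive, and $Q_j$ depends only on the first $j$ observations. In identity (4) below, $c_j$ then has mean one, and $G_{j,k}(x)$ has conditional mean one given those observations. Hence every total variation $\varepsilon$-run has $\mathbb E\,d_{TV}(P_n,Q_n)\le2n\varepsilon$. Linear bounds of this type go back to McAllester and Singh (1999). For $s>r/2$, Theorem 3 recovers a polynomial guarantee without trusting the model.

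### 4.2 Finding the order

Our constructions inspect all the log-likelihoods on a fine grid. The results describe what ordering can achieve for stability, and do not claim that finding the order is cheaper than batch inference.

## 5 Application examples

### 5.1 Online variational inference

Online variational inference controls $\mathrm{KL}(Q_j\|Q_j^*)$, the gap between the one-step log evidence and its variational lower bound.

**Corollary 5.** Suppose Assumption H holds with $s>r/2$. Every data set has an order in which every run with $\mathrm{KL}(Q_j\|Q_j^*)\le\delta$ for all $j$ satisfies
$$d_{TV}(P_n,Q_n)\le n^{1+r/\beta}e^{C\sqrt{\log n}}\sqrt\delta.$$

*Proof.* Combine Pinsker's inequality, Theorem 1, and Proposition B.2(c). ∎

### 5.2 Repeated measurements with Gaussian noise

**Corollary 6.** Let $Y=\Phi(X)+V$ with $V\sim\mathcal N(0,I_m)$ and $\sup_x|\Phi(x)|_2\le K$, on any Polish space. Suppose the observations lie within Euclidean distance $\rho$ of their mean $\bar y$. In a suitable order, every total variation $\varepsilon$-run satisfies
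$$d_{TV}(P_n,Q_n)\le2e^{4m\rho K}Rn\varepsilon.$$

*Proof.* Dropping constants, take $\ell_i=\langle y_i,\Phi\rangle-|\Phi|_2^2/2$. Then $S_j-(j/n)S_n=\langle\sum_{i\le j}(y_{\sigma(i)}-\bar y),\Phi\rangle$. The Steinitz lemma gives an order with $\Delta\le m\rho K$. Apply (2). ∎

## 6 Illustrative example

Let $X$ be uniform on $\{-1,1\}$ and $Y=X+V$ with $V\sim\mathcal N(0,2)$. Suppose half the observations equal $1$ and half equal $-1$, so that $P_n=P_0$. Let $T_j$ be their partial sums and $T^*=\max_j|T_j|$. Then
$$G_{j,k}(x)=\frac{1+e^{-xT_j}}{1+e^{-xT_k}},\qquad \frac{1+e^{T^*}}2\le\max_jA_{j,n}\le1+e^{T^*}.$$
The table shows the values for $n=10^4$. The shuffled row uses Kolmogorov's limit law for $T^*/\sqrt n$.

| Order | $T^*$ | $\max_jA_{j,n}$ |
|---|---|---|
| Sorted | $5000$ | about $10^{2171}$ |
| Shuffled (median) | about $83$ | about $10^{36}$ |
| Alternating | $1$ | $(1+e)/2\approx1.86$ |

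The product weight $\prod_{i=2}^n\|G_{i-1,i}\|$ equals $e^{(n-1)/2}\cosh(1/2)\approx10^{2171}$ in all three orders, so it does not distinguish them.

A method that drops a hypothesis once its probability is below $10^{-16}$ ends with total variation error $1/2$ whenever $T^*\ge37$. By the same limit law, this happens for about 99.9% of shuffles. In the alternating order, that method is exact.

## 7 Conclusions

The order of the data can change the precision needed in approximate BSL from order $n$ digits to order $\log n$ digits. Shuffling reaches only $\sqrt n$. The logarithmic rate is available for all data sets when $s>r/2$, is impossible in general when $s<r/2$, and requires look-ahead. The exact rate at $s=r/2$, which includes Lipschitz log-likelihoods in the plane, remains open.

## Appendix A. Proof of Theorem 1

**Error decomposition.** Put $c_0=1$ and $c_j=c_{j-1}Q_{j-1}(G_{j-1,j})$. Then $c_jQ_j^*=c_{j-1}G_{j-1,j}Q_{j-1}$. Telescoping $c_jQ_j(G_{j,i}f)$ over $j=0,\dots,i$ gives, for bounded $f$,
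$$c_iQ_i(f)-P_i(f)=\sum_{j=1}^ic_j\,(Q_j-Q_j^*)(G_{j,i}f).\tag{4}$$

Fix $k$ and put $a_j=A_{j,k}\,d_{TV}(Q_j,Q_j^*)$. Take $f=1$ and $i\le k$. The term $j=i$ vanishes, so (1) gives $c_i\le1+\sum_{j<i}c_ja_j$. By induction, $c_i\le\prod_{j<i}(1+a_j)$.

Now take $i=k$ and $f=\mathbf 1_E-Q_k(E)$. The left side of (4) is $Q_k(E)-P_k(E)$. The values of $G_{j,k}f$ lie in an interval of length $A_{j,k}$. Hence, with $u=\sum_{j\le k}a_j$,
$$d_{TV}(P_k,Q_k)\le\sum_{j\le k}c_ja_j\le\prod_{j\le k}(1+a_j)-1\le e^u-1.$$
Since $\min(1,e^u-1)\le2u$, the first inequality in (2) follows.

**Bound on $A_{j,k}$.** Subtracting one constant from every $\ell_i$ changes neither $G$ nor $\Delta$. We may therefore assume $\sup S_n=0$, so that $R=1/Z_n$. For $j\le i$, the definition of $\Delta$ gives
$$S_i-S_j\le2\Delta,\qquad Z_j\le e^\Delta,\qquad Z_i\ge e^{-\Delta}P_0\big(e^{(i/n)S_n}\big)\ge e^{-\Delta}Z_n.$$
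Thus $G_{j,i}\le e^{4\Delta}R$.

**Consequences of Assumption H.** Some cube in $\mathcal X$ of side $n^{-1/\beta}$ contains a maximizer of $S_n$. On that cube $S_n\ge-M$, so $R\le e^Mn^{r/\beta}$. Then (2) gives
$$b_{d_{TV}}(\sigma)\le4\Delta(\sigma)+(1+r/\beta)\log n+C,\tag{5}$$
and (1) and (2) give (3) for $d_H$.

For $W_1$, let $f$ be either the constant $1$ or a $1$-Lipschitz function with $Q_k(f)=0$. Then $\|f\|\le1$. The function $\log G_{j,i}$ is $\beta$-Hölder with constant $nM$. So for $i\le k$, the function $G_{j,i}f$ is $\beta$-Hölder with constant $A_{j,k}(nM+1)$. An optimal coupling and Jensen's inequality give
$$|(Q_j-Q_j^*)(G_{j,i}f)|\le A_{j,k}(nM+1)\,W_1(Q_j,Q_j^*)^\beta.$$
Use the right side as $a_j$ in the argument above. Kantorovich–Rubinstein duality and $W_1\le1$ yield $W_1(P_k,Q_k)\le2\sum_ja_j$, which proves (3) for $W_1$. ∎

## Appendix B. Upper bounds in Theorems 2 and 3

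### B.1 Supporting results

We use two published theorems.

**Partial coloring (Lovett and Meka, 2015).** Let $w_1,\dots,w_N\in\mathbb R^k$, $z\in[-1,1]^k$, and $\tau_t\ge0$ with $\sum_te^{-\tau_t^2/16}\le k/16$. For every $\delta>0$ there is $z'\in[-1,1]^k$ such that $|\langle z'-z,w_t\rangle|\le\tau_t|w_t|_2$ for all $t$, and $|z_i'|\ge1-\delta$ for at least $k/2$ indices.

By compactness, this also holds with $\delta=0$ and countably many constraints.

**Signed series (Banaszczyk, 2012; see Kulkarni et al., 2023, Theorem 7).** Let $u_1,\dots,u_n\in\mathbb R^N$ have Euclidean norm at most one. Let $K$ be a convex body of standard Gaussian measure at least $1-1/(2n)$. There are signs $\xi_i$ such that $\sum_{i\le j}\xi_iu_i\in5K$ for every $j$.

We also need a standard multiscale expansion.

**Lemma B.1.** There are index sets $I_l$ with $|I_l|\le C_02^{lr}$, linear functionals $\lambda_{l,\kappa}$, and functions $\psi_{l,\kappa}$ such that every $f\in\mathcal H$ satisfies
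$$f=\sum_{l\ge0}\sum_{\kappa\in I_l}\lambda_{l,\kappa}(f)\psi_{l,\kappa},\qquad|\lambda_{l,\kappa}(f)|\le C2^{-ls},\qquad\sum_{\kappa\in I_l}|\psi_{l,\kappa}|\le C.$$
Each $\psi_{l,\kappa}$ is a polynomial of degree at most $q$ on every dyadic cube of side $2^{-l}$.

*Proof.* Use nested dyadic partitions of $\mathcal X$. On each cube of side $2^{-l}$, let $\Pi_lf$ be the Taylor polynomial of degree $q$ at the center, and put $\Pi_{-1}f=0$. Taylor's theorem gives $\|f-\Pi_lf\|\le C2^{-ls}$. On a cube with center $x_0$, the difference $\Pi_lf-\Pi_{l-1}f$ is thus a polynomial bounded by $C2^{-ls}$. Expand it in monomials of $2^l(x-x_0)$ restricted to that cube. Equivalence of norms on polynomials of degree at most $q$ bounds the coefficients. ∎

By linearity, every $f$ in the span of $\mathcal H$ satisfies
$$\|f\|\le C\sum_l\max_\kappa|\lambda_{l,\kappa}(f)|.\tag{6}$$

### B.2 Bounds on the imbalance

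Every order has $\Delta\le2Bn$. Together with (3) and (5), the next proposition therefore gives all the upper bounds.

**Proposition B.2.** Under Assumption H:

(a) A uniformly random order has $\mathbb E\,\Delta\le C\sqrt n$.

(b) If $s<r/2$, some order has $\Delta\le Cn^{1/2-s/r}$.

(c) Some order has $\Delta\le C\sqrt{\log n}$ if $s>r/2$, and $\Delta\le C(\log n)^{3/2}$ if $s=r/2$.

Throughout, $v_i=\ell_i-S_n/n\in2\mathcal H$. These functions sum to zero, and $\Delta=\max_j\|U_j\|$ with $U_j=\sum_{i\le j}v_{\sigma(i)}$.

*Proof of (a).* Let real numbers $t_i\in[-a,a]$ sum to zero, and put $T_j=\sum_{i\le j}t_{\sigma(i)}$. As in Serfling (1974), $N_j=T_j/(n-j)$ is a martingale, with increments $(t_{\sigma(j)}+N_{j-1})/(n-j)$. For $j\le n/2$ these are at most $4a/n$ in absolute value. The maximal Azuma inequality, applied to $\sigma$ and to its reversal, gives
$$\mathbb P\big(\max_j|T_j|\ge t\big)\le4e^{-t^2/(16na^2)}.$$
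Apply this to $t_i=\lambda_{l,\kappa}(v_i)$ and take a union bound over $\kappa$. By (6),
$$\mathbb E\,\Delta\le C\sum_l2^{-ls}\sqrt{n(l+1)}\le C\sqrt n.\qquad∎$$

*Proof of (b).* Put $\alpha=1/2-s/r>0$. Take $f_1,\dots,f_k\in4\mathcal H$ and $z\in[-1,1]^k$. Let $l_0$ be the largest integer, possibly negative, with $C_02^{l_0r}\le k/64$.

Apply partial coloring to the vectors $(\lambda_{l,\kappa}(f_i))_{i\le k}$. Choose $\tau_l=0$ for $l\le l_0$, and $e^{-\tau_l^2/16}=2^{-(r+1)(l-l_0)}$ for $l>l_0$. The sum in the hypothesis is at most $k/32+k/64$. By (6),
$$\Big\|\sum_i(z_i'-z_i)f_i\Big\|\le C\sum_{l>l_0}\sqrt{k(l-l_0)}\,2^{-ls}\le Ck^\alpha.$$
Start from $z=0$ and repeat on the coordinates not yet equal to $\pm1$. Their number at least halves each time. We obtain signs with $\|\sum_i\xi_if_i\|\le Ck^\alpha$.

Now consider $2k$ of the functions $v_i$. Pair them and apply this bound to the differences. This splits them into two groups of size $k$ whose sums differ by at most $Ck^\alpha$.

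Pad the $v_i$ with zeros until their number is a power of two, and split recursively. In the resulting order, a block with endpoints $j-k$ and $j+k$ satisfies
$$\big\|U_j-\tfrac12(U_{j-k}+U_{j+k})\big\|\le Ck^\alpha.$$
The first and last partial sums vanish. Induction over the block sizes gives $\max_j\|U_j\|\le C\sum_{2^t\le n}2^{t\alpha}\le Cn^\alpha$. Deleting the added zeros creates no new partial sums. ∎

*Proof of (c).* Put $L=\lceil(\log_2n)/s\rceil$, $\omega_l=2^{l(r/2-s)}$, and $\Omega=\sum_{l=0}^L\omega_l$. Then $\Omega\le C$ if $s>r/2$, and $\Omega=L+1$ if $s=r/2$. Let $\sigma$ minimize $\Delta$, and define
$$u_i=\big(\omega_l^{-1/2}\lambda_{l,\kappa}(v_{\sigma(i)})\big)_{l\le L,\ \kappa\in I_l},\qquad\Psi u=\sum_{l\le L}\sum_\kappa\omega_l^{1/2}u_{l,\kappa}\psi_{l,\kappa}.$$
Lemma B.1 gives $|u_i|_2^2\le C\Omega$ and $\|v_{\sigma(i)}-\Psi u_i\|\le C/n$.

The function $\Psi u$ is a polynomial of degree at most $q$ on each cube of side $2^{-L}$. Hence $\|\Psi u\|\le C\max_{x\in\Gamma}|\Psi u(x)|$ for a fixed set $\Gamma$ of at most $Cn^{r/s}$ points. For a standard Gaussian vector $g$, each $\Psi g(x)$ has variance at most $C\Omega$. By a union bound, the set
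$$\{u:\|\Psi u\|\le C\sqrt{\Omega\log n}\},$$
intersected with a large ball, has Gaussian measure at least $1-1/(2n)$. Banaszczyk's theorem, applied after rescaling the $u_i$, gives signs such that
$$D_j=\sum_{i\le j}\xi_iv_{\sigma(i)}\quad\text{satisfies}\quad D:=\max_j\|D_j\|\le C\Omega\sqrt{\log n}.$$

We finish with Chobanyan's argument. List the terms with sign $+1$ in their current order, followed by those with sign $-1$ in reverse order. Since the total is zero, each new partial sum equals $(U_j+D_j)/2$ or $-(U_j-D_j)/2$ for some $j$. Minimality gives $\Delta(\sigma)\le(\Delta(\sigma)+D)/2$, so $\Delta(\sigma)\le D$. ∎

## Appendix C. Lower bounds in Theorems 2 and 3

### C.1 The pruning method

For $\eta\in(0,1)$, let $Q_j$ be $Q_j^*$ conditioned on the set where its density is at least $\eta$. By induction, $Q_j=P_j(\,\cdot\mid V_j)$, where $V_0=\mathcal X$ and
$$V_j=\Big\{x\in V_{j-1}:e^{S_j(x)}\ge\eta\int_{V_{j-1}}e^{S_j}\Big\}.\tag{7}$$
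Each step discards probability at most $\eta$. So this is a $\sqrt\eta$-run for each of the three distances.

**Lemma C.1.** Suppose every $\ell_i$ vanishes on $N=\{x_1\ge1/2\}$ and $S_n=0$. Suppose also that some $S_j$ is at least $T>0$ on a set $E$ of volume at least $1/10$. Then $b_d(\sigma)\ge T/2-3$.

*Proof.* Put $\eta=100e^{-T}$. We may assume $\eta<1$, since otherwise the claim is trivial. Let $f=(x_1-1/2)_+$, so that $P_n(f)=1/8$. The measure $Q_n$ is uniform on $V_n$. By (7), $V_n$ either contains $N$ or is disjoint from it.

If they are disjoint, $Q_n(f)=0$. If $N\subset V_n$, then (7) at a point of $N$ gives $1\ge100\,\mathrm{vol}(E\cap V_{j-1})$. Hence $\mathrm{vol}(V_n)\le0.91$ and $Q_n(f)\ge1/(8\cdot0.91)$.

In both cases $|Q_n(f)-P_n(f)|>0.012$. Since $f$ is $1$-Lipschitz with values in $[0,1/2]$, all three distances exceed $1/100$. Therefore $b_d(\sigma)\ge\frac12\log(1/\eta)\ge T/2-3$. ∎

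### C.2 Hard data sets

Fix $\varphi\in C_c^\infty((0,1)^r)$ that equals $1$ on a set of volume $2/5$ and $-1$ on another such set. For an even integer $p$, tile $\{x_1\le1/2\}$ by $m=p^r/2$ cubes of side $1/p$, with lower corners $x^\kappa$. Put
$$\varphi_\kappa(x)=ap^{-s}\varphi\big(p(x-x^\kappa)\big).$$
Any sum $\sum_\kappa\pm\varphi_\kappa$ has derivatives of order $k\le q+1$ bounded by $Cap^{k-s}$. Its derivatives of order $q$ thus have increments at most
$$Cap^{-\gamma}\min(1,p|x-x'|)\le Ca|x-x'|^\gamma.$$
All these sums therefore lie in $\mathcal H$ for a small $a>0$ independent of $p$.

Assume $n$ is even. For odd $n$, add one zero log-likelihood, which creates no new partial sums. Let $\xi$ be uniform among the vectors in $\{\pm1\}^n$ with sum zero, and let $|J|=n/2$. By the hypergeometric central limit theorem, $n^{-1/2}\sum_{i\in J}\xi_i$ converges in law to $\mathcal N(0,1/4)$. So for some $c_0>0$ and all large $n$,
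$$\mathbb P\Big(\Big|\sum_{i\in J}\xi_i\Big|<c_0\sqrt n\Big)\le\frac1{32}.\tag{8}$$

**Worst and random orders.** Take $p=2$ and $\psi=\sum_\kappa\varphi_\kappa$. Let half the log-likelihoods equal $\psi$ and half equal $-\psi$. Then $S_{n/2}=t\psi$ for an integer $t$, and $S_{n/2}\ge a2^{-s}|t|$ on a set of volume $1/5$. The sorted order has $|t|=n/2$. By (8), a random order has $|t|\ge c_0\sqrt n$ with probability at least $31/32$. Lemma C.1 gives both lower bounds in Theorem 2.

**Best order for $s<r/2$.** Let $p$ be the smallest even integer with $m\ge n$, so that $p\le Cn^{1/r}$. Draw independent copies $\xi^1,\dots,\xi^m$ of $\xi$.

For a fixed $J$, the probability that at least half of them satisfy the event in (8) is at most $2^m32^{-m/2}=2^{-3m/2}$. There are at most $2^n\le2^m$ sets $J$. We can therefore fix the vectors so that, for *every* $J$ of size $n/2$, at least half of the sums $\sum_{i\in J}\xi_i^\kappa$ have absolute value at least $c_0\sqrt n$.

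Put $\ell_i=\sum_\kappa\xi_i^\kappa\varphi_\kappa$. Then $S_n=0$. In every order, $S_{n/2}\ge ac_0p^{-s}\sqrt n$ on a set of volume at least $\frac12\cdot\frac12\cdot\frac25=\frac1{10}$. Lemma C.1 gives $b_n^{\rm best}\ge cn^{1/2-s/r}$.

### C.3 The logarithmic lower bound

This construction works for all $s$. It uses identical observations, so the order plays no role.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $\{|x|\le1/8\}$ and to $0$ on $U=\{|x|\ge1/4\}$. Put $g(x)=a\sum_kx_k^\beta$. Rescaling gives $\int e^{-ng}\le C_1n^{-r/\beta}$. Define $\rho$ by $e^{-n\rho}=2C_1n^{-r/\beta}$, so that $\rho\asymp(\log n)/n$. Take
$$\ell_1=\dots=\ell_n=\ell=-\chi g-(1-\chi)\rho.$$
For small $a$ and large $n$, we have $\ell\in\mathcal H$ and $\ell(0)=0$. Moreover, $\ell\le-\rho$ on $\{|x|\ge1/8\}$, with equality on $U$. Since $\mathrm{vol}(U)\ge3/4$,
$$Z_j\ge\tfrac34e^{-j\rho},\qquad Z_n\le\tfrac32e^{-n\rho},\qquad P_n(U)\ge\tfrac12.$$

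Consider $Q_j=(1-\varepsilon)Q_j^*+\varepsilon\delta_0$. This is an $\varepsilon$-run for $d_{TV}$ and $W_1$, and a $\sqrt\varepsilon$-run for $d_H$. By induction, $Q_j=w_j\delta_0+(1-w_j)P_j$ for some $w_j\in[0,1)$.

Let $o_j=w_j/(1-w_j)$. The exact update multiplies these odds by $Z_{j-1}/Z_j$, and the mixing step adds at least $\varepsilon$. Thus
$$o_n\ge\varepsilon\sum_{j=1}^n\frac{Z_j}{Z_n}\ge\frac\varepsilon2\,\frac{e^{n\rho}-1}{e^\rho-1}\ge c\,\varepsilon\,\frac{n^{1+r/\beta}}{\log n}.$$
Choosing $\varepsilon=Cn^{-1-r/\beta}\log n$ gives $w_n\ge1/2$, so $d_{TV}(P_n,Q_n)\ge1/2$. The test function $\min(|x|,1/4)$ gives $W_1(P_n,Q_n)\ge1/16$. Hence $b_d\ge c\log n$ for all three distances, and
$$b_{d_{TV}}\ge(1+r/\beta)\log n-\log\log n-C.\qquad∎$$

## Appendix D. Proof of Theorem 4

Write $u=x_1-1/2$. Let $y_i$ be independent uniform signs, and put $\ell_i=a(y_iu-u^2/\sqrt n)$. These functions lie in $\mathcal H$ for small $a$. Set
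$$j=\lfloor(1-\theta)n/2\rfloor,\qquad t=j+\lfloor\theta n\rfloor,\qquad\eta=9\exp\Big(-\frac{3aj}{64\sqrt n}\Big),$$
and run the pruning method. Each $S_i$ is concave in $u$, so each $V_i$ is a slab defined by an interval of values of $u$.

**One side is discarded by step $j$.** We have $S_j=a(Tu-ju^2/\sqrt n)$ for some integer $T$. Suppose $T\ge0$; the other case is symmetric. Then $S_j\le-aj/(16\sqrt n)$ at $u=-1/4$, while $S_j\ge-aj/(64\sqrt n)$ for $0\le u\le1/8$.

If $V_j$ contained $\{|u|\le1/4\}$, then (7) would give $\eta\le8\exp(-3aj/(64\sqrt n))$, a contradiction. Since $V_j$ is a slab, there is a sign $\zeta$ with
$$V_n\subset V_j\subset\{\zeta u<1/4\}.$$
This sign can be chosen as a function of $y_1,\dots,y_t$ and the randomness of the rule.

**The remaining data may favor that side.** By Chebyshev's inequality, $|\sum_{i\le t}y_i|\le2\sqrt n$ with probability at least $3/4$. At least $(1-\theta)n/2$ signs remain, and they are independent of this event and of $\zeta$. By the central limit theorem, $\zeta\sum_{i\le n}y_i\ge2\sqrt n$ with probability at least $c_\theta$.

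On that event, the derivative of $S_n$ with respect to $\zeta u$ is everywhere at least $a\sqrt n$. So $P_n(\zeta u\ge3/8)\ge1/2$ for large $n$. It follows that $d_{TV}(P_n,Q_n)\ge1/2$, and the test function $(\zeta u-1/4)_+$ gives $W_1(P_n,Q_n)\ge1/16$. All three distances exceed $1/100$, and therefore $b_d(\sigma)\ge\frac12\log(1/\eta)\ge c_\theta\sqrt n$. ∎

## References

- W. Banaszczyk. On series of signed vectors and their rearrangements. *Random Structures & Algorithms* 40, 2012.
- R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 1966.
- S. Chobanyan. Convergence a.s. of rearranged random series in Banach space and associated inequalities. *Probability in Banach Spaces* 9, 1994.
- N. Chopin. A sequential particle filter method for static models. *Biometrika* 89, 2002.
- N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.
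- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.
- V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 1980.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. arXiv:2308.01406, 2023.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015.
- Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- J. Marion, J. Mathews, and S. C. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346, 2018.
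- D. McAllester and S. Singh. Approximate planning for factored POMDPs using belief state simplification. *UAI*, 1999.
- OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.
- R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* 2, 1974.
- B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 2020.
- C. Travelletti, J. Franke, D. Ginsbourger, and S. Brönnimann. Non-sequential ensemble Kalman filtering using distributed arrays. arXiv:2311.12909, 2023.
- L. Wang and A. Gorodetsky. A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning. arXiv:2507.20379, 2025.
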